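# Minimax Rates for Importance Weighted Transfer of Samples in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a target task can be solved from $N$ importance weighted samples of a source task. For weights with a finite second moment, Tirinzoni, Sessa, Pirotta and Restelli (2018) bounded the error of Importance Weighted Fitted Q-Iteration (IWFQI) at the rate $N^{-3/16}$, up to a logarithm. In this paper, we determine the minimax rate. If the weights have a moment of order $\alpha>1$ and the state-action densities of the target have a moment of order $\beta>1$, the optimal policy loss is of order $N^{-\min\{(1-1/\alpha)(1-1/\beta),\,1/2\}}$, with no logarithmic factor. We attain this rate by replacing each regression with a tournament among action-value functions. Our upper and lower bounds also match in the pseudo-dimension, the two moments, the horizon, the approximation error, and the error of the estimated weights. Furthermore, we prove that IWFQI is polynomially suboptimal whenever $\beta>2$. For square-integrable weights and bounded densities, it cannot beat $N^{-1/4}$, whereas the tournament achieves $N^{-1/2}$.

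## 1. Introduction

Transfer in reinforcement learning (RL) lets an agent use experience from a *source task* in a *target task* where samples are scarce. When the two tasks have different rewards or dynamics, the source samples are biased. Importance weights remove the bias, but they are often unbounded. This happens even for two Gaussian transition models that differ only in their means.

Tirinzoni et al. (2018) introduced IWFQI, which weights the squared loss of Fitted Q-Iteration (Ernst et al., 2005). Their main result, Theorem 3, bounds the Bellman error of one iteration for arbitrary estimated weights with a finite second moment. Its estimation term has order $(d\log N/N)^{3/16}$, where $d$ is a pseudo-dimension. Inserting the inequalities of Cortes et al. (2019) in the same argument raises the exponent to $1/4$. This is still far from the exponent $1/2$ available without transfer (Chen & Jiang, 2019).

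In this paper, we show which part of the gap is unavoidable and which part is caused by the squared loss. The answer depends on the moment order $\alpha$ of the weights and on the moment order $\beta$ of the concentrability coefficient. The table lists exponents of $1/N$ in the policy loss.

| $(\alpha,\beta)$ | Tirinzoni et al. (2018) | IWFQI cannot exceed (Theorem 5) | Minimax (Corollary 1, Theorem 4) |
|---|---|---|---|
| $(2,2)$ | $3/16$ | $1/4$ | $1/4$ |
| $(2,\infty)$ | $3/16$ | $1/4$ | $1/2$ |
| $(4,3)$ | $3/16$ | $3/8$ | $1/2$ |
| $(3/2,\infty)$ | no guarantee | $1/6$ | $1/3$ |

We present an algorithm that attains the minimax exponent for every $(\alpha,\beta)$. Its analysis does not require convexity or realizability of the hypothesis space, nor any equivalence of norms on it.

## 2. Preliminaries

This section fixes the notation, describes the transfer problem, and recalls the bound that we improve.

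**Notation.** We write $\|f\|_{p,\mu}=(\int|f|^p\,\mathrm d\mu)^{1/p}$, and $\widehat{\mathbb E}$ for the average over the dataset. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the VC dimension of the sets $\{(z,t):f(z)>t\}$, $f\in\mathcal F$. For $\alpha\in(1,\infty)$, $\beta\in(1,\infty]$ and $p\in[1,\infty)$, we set
$$\bar\alpha=1-1/\alpha,\qquad \bar\beta=1-1/\beta,\qquad \psi_p(t)=|t|^{p-1}\operatorname{sign}(t),$$
with $\operatorname{sign}(0)=0$ and $0^0=1$. The letter $c$ denotes a positive universal constant that may change between occurrences. As usual, suprema of empirical processes are assumed to reduce to countable ones.

**Markov decision processes.** The source $S$ and the target $T$ share a state space $\mathcal S$, a finite action set $\mathcal A$, and a discount $\gamma\in[0,1)$. Their transition kernels are $\mathcal P_S,\mathcal P_T$ and their reward kernels are $\mathcal R_S,\mathcal R_T$. Rewards lie in $[-r_{\max},r_{\max}]$, and $Q_{\max}=r_{\max}/(1-\gamma)$. We write $x=(s,a)$ and $V_Q(s)=\max_aQ(s,a)$. The target has mean reward $R$ and optimal Bellman operator $L^*Q=R+\gamma\mathcal P_TV_Q$.

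For a possibly history-dependent policy $\pi$, let $J(\pi)$ be its expected discounted return in the target from an initial state distribution $\rho$, and let $J^*=\sup_\pi J(\pi)$.

**Transfer settings.** We observe $N$ i.i.d. source samples $\langle s_i,a_i,s_i',r_i\rangle$ with $x_i\sim\mu$. The ideal weights $w_R=\mathrm d\mathcal R_T/\mathrm d\mathcal R_S$ and $w_P=\mathrm d\mathcal P_T/\mathrm d\mathcal P_S$ are assumed to exist. The learner has non-negative estimates $\tilde w_R,\tilde w_P$, which are fixed functions independent of these samples. With expectations taken over one source sample, we measure their size by
$$W_\alpha=\max\big\{1,\ (\mathbb E\tilde w_R^\alpha)^{1/\alpha},\ (\mathbb E\tilde w_P^\alpha)^{1/\alpha}\big\}$$
and their error by
$$\eta_p=(1-\gamma)\|b_R\|_{p,\mu}+\gamma\|b_P\|_{p,\mu},\qquad b_j(x)=\mathbb E\big[\,|\tilde w_j-w_j|\ \big|\ x\big],\quad j\in\{R,P\}.$$
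If $\nu_t^\pi$ is the law of $(s_t,a_t)$ in the target, the concentrability coefficient of order $\beta$ is
$$C_\beta=(1-\gamma)\sum_{t\ge0}\gamma^t\sup_\pi\|\mathrm d\nu^\pi_t/\mathrm d\mu\|_{\beta,\mu}.$$
Coefficients with $\beta=\infty$ appear in Munos (2007), and with $\beta=2$ in Farahmand et al. (2010).

**Approximate solution.** The hypothesis space $\mathcal H$ consists of functions on $\mathcal S\times\mathcal A$ bounded by $Q_{\max}$. Its normalized inherent Bellman error is
$$\zeta_p=Q_{\max}^{-1}\sup_{Q\in\mathcal H}\inf_{f\in\mathcal H}\|f-L^*Q\|_{p,\mu}.$$
We put $\mathcal V=\{V_Q:Q\in\mathcal H\}$ and
$$\dim(\mathcal H)=\max\{\mathrm{Pdim}(\mathcal H-\mathcal H),\ \mathrm{Pdim}(\mathcal V)\}.$$
For iterates $Q_0,Q_1,\ldots\in\mathcal H$, we write $\epsilon_k=L^*Q_k-Q_{k+1}$.

IWFQI first fits $\widehat R\in\mathcal H$ by least squares with weights $\tilde w_R$. Then, it repeatedly regresses $\widehat R(x_i)+\gamma V_{Q_k}(s_i')$ with weights $\tilde w_P$. Theorem 3 of Tirinzoni et al. (2018) gives, with probability at least $1-4\delta$,
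$$
\begin{aligned}
\|\epsilon_k\|_{2,\mu}\le{}& B_k+2\inf_{f\in\mathcal H}\|f-R\|_{2,\mu}+Q_{\max}\sqrt{\|g_P\|_{1,\mu}}+2r_{\max}\sqrt{\|g_R\|_{1,\mu}}\\
&+2Q_{\max}\|\tilde w_P-w_P\|_2+4r_{\max}\|\tilde w_R-w_R\|_2\\
&+cQ_{\max}\sqrt M\Big(\frac{d\log(2Ne/d)+\log(4/\delta)}N\Big)^{3/16}.
\end{aligned}\tag{1}
$$
Here $B_k$ is an upper bound on $\inf_{f\in\mathcal H}\|f-L^*Q_k\|_{2,\mu}$ that involves the earlier errors, and $g_j(x)=\mathbb E[\tilde w_j|x]-1$. The quantity $M$ sums the population and empirical $\ell_2$-norms of the weights. Finally, $d\ge\mathrm{Pdim}(\mathcal H)$ is the pseudo-dimension of the squared-loss class.

## 3. Tournaments for Transfer

In this section, we describe our algorithm. To see the difficulty, suppose the weights have only a second moment. A region of mass $N^{-1/2}$ may then contain no sample of an important transition, so that the data there are misleading. Least squares will accept an error of size $N^{-1/4}$ *everywhere else* in order to fit that region. We avoid this by comparing hypotheses in pairs, in a way that gives less importance to large differences on small sets.

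Fix $p\ge1$ and an integer $\ell\le N$. For $j\in\{R,P\}$, let $\bar w_{j,i}$ be the weight $\tilde w_{j,i}$ clipped at the $\ell$-th largest of $\tilde w_{j,1},\dots,\tilde w_{j,N}$. For $Q,f,h\in\mathcal H$, define
$$Y_i(Q)=\bar w_{R,i}\,r_i+\gamma\,\bar w_{P,i}\,V_Q(s_i'),$$
$$T_Q(f,h)=\frac1{NQ_{\max}}\sum_{i=1}^N\psi_p\Big(\frac{h(x_i)-f(x_i)}{2Q_{\max}}\Big)\Big(Y_i(Q)-\frac{f(x_i)+h(x_i)}2\Big).$$
Notice that $T_Q(f,h)=-T_Q(h,f)$. A positive value is evidence that $h$ approximates $L^*Q$ better than $f$ does. We select the hypothesis whose worst comparison is the most favorable.

> **Algorithm 1: Importance Weighted Tournament Q-Iteration (IWTQI)**
>
> **Input:** the samples and their estimated weights, $\mathcal H$, $p$, $\ell$, and the number of iterations $K$.
>
> 1. Clip the weights and choose any $Q_0\in\mathcal H$.
> 2. For $k=0,\dots,K-1$, let $Q_{k+1}$ minimize $f\mapsto\sup_{h\in\mathcal H}T_{Q_k}(f,h)$ over $\mathcal H$, to within $1/N$.
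>
> **Output:** the policy $\hat\pi$ that is greedy with respect to $Q_{\max\{K-t,0\}}$ at time $t$.

For $p=2$, the update is least squares on the targets $Y_i(Q_k)$. For $p=1$, it is a Scheffé-type tournament. The general rule adapts the $\ell$-estimators of Baraud (2021), and the non-stationary output follows Scherrer & Lesner (2012). The algorithm does not need the values of $W_\alpha$ or $C_\beta$.

## 4. Theoretical Analysis

We first reduce the policy loss to the errors $\epsilon_k$, and then bound these errors. All proofs of this section are in Appendix A. The reduction is standard.

**Theorem 1.** *Let $1/\bar\beta\le p<\infty$. For any $Q_0,\dots,Q_K\in\mathcal H$, the output policy of Algorithm 1 satisfies*
$$J^*-J(\hat\pi)\le4\gamma^KQ_{\max}+\frac{2\,C_\beta^{1/(p\bar\beta)}}{1-\gamma}\max_{k<K}\|\epsilon_k\|_{p,\mu}.$$

When $\beta>2$, it is thus enough to control the errors in a norm weaker than $\ell_2$. Our main tool shows that the comparisons concentrate at the same scale for every $p$ down to $\max\{1,2\bar\alpha\}$. For $W\ge1$, define
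$$\xi=W(\ell/N)^{\bar\alpha},\qquad \tau=W(e^2N/\ell)^{1/\alpha},\qquad\text{so that}\quad\tau\ell/N\le e^2\xi.\tag{2}$$

**Theorem 2.** *Let $1\le d\le\ell\le N$ and $\max\{1,2\bar\alpha\}\le p<\infty$. Let $\omega$ be a function of one sample with $0\le\omega\le\tau$ and $\mathbb E\omega^\alpha\le W^\alpha$. Let $\mathcal U$ and $\mathcal G$ be classes of $[-1,1]$-valued functions with pseudo-dimension at most $d$. With probability at least $1-2e^{-\ell}$, for all $u\in\mathcal U$ and $v\in\mathcal G$,*
$$\big|(\widehat{\mathbb E}-\mathbb E)[\omega\,\psi_p(u)\,v]\big|\le\tfrac14\,\mathbb E[\omega|u|^p]+c\,\alpha\xi .$$
*If $\alpha\le2$, the first term on the right can be omitted.*

The usual logarithm is absent because the proof truncates the class at a level that depends both on the weight and on the covering radius. We can now state our main upper bound.

**Theorem 3.** *Let $\alpha\in(1,\infty)$, $W_\alpha\le W$, $\max\{1,2\bar\alpha\}\le p<\infty$ and $\delta\in(0,1)$. Let $d\ge\max\{1,\dim(\mathcal H)\}$ be an integer, and run Algorithm 1 with $\ell=d+\lceil\log(8/\delta)\rceil\le N$. With probability at least $1-\delta$, for all $k$ simultaneously,*
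$$\|\epsilon_k\|_{p,\mu}\le17\inf_{f\in\mathcal H}\|f-L^*Q_k\|_{p,\mu}+32\,Q_{\max}\eta_p+cQ_{\max}(\alpha W)^{1/p}\Big(\frac\ell N\Big)^{\bar\alpha/p}.\tag{3}$$
*For $p=\alpha=2$, the constants $17$ and $32$ can be replaced by $1$ and $2$. For a single iteration in which $Q_k$ is independent of the dataset, both statements hold with $\mathrm{Pdim}(\mathcal H)$ in place of $\dim(\mathcal H)$.*

The three terms are the approximation error, the bias of the weights, and the estimation error. The proof of (1) treats $Q_k$ as fixed, so it should be compared with the last case of the theorem. For $\alpha=2$, the choices $p=2$ and $p=1$ give, respectively,
$$\|\epsilon_k\|_{2,\mu}\le\inf_{f\in\mathcal H}\|f-L^*Q_k\|_{2,\mu}+2Q_{\max}\eta_2+cQ_{\max}\sqrt{W_2}\,(\ell/N)^{1/4},$$
$$\|\epsilon_k\|_{1,\mu}\le17\inf_{f\in\mathcal H}\|f-L^*Q_k\|_{1,\mu}+32Q_{\max}\eta_1+cQ_{\max}W_2\,(\ell/N)^{1/2}.$$
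Besides the exponents, there are three differences from (1):

1. The terms $\sqrt{\|g_j\|_{1,\mu}}$ disappear. Since $\|b_j\|_{2,\mu}\le\|\tilde w_j-w_j\|_2$, the bias is now linear in the weight error.
2. The space $\mathcal H$ need not approximate the reward.
3. There is no logarithm of $N$.

If the weights are bounded by $W$, taking $p=2$ and $\alpha=2+\log(N/\ell)$ in (3) gives the familiar order $\sqrt{W\ell\log(eN/\ell)/N}$.

Combining Theorems 1 and 3 bounds the policy loss.

**Corollary 1.** *In the setting of Theorem 3, suppose $C_\beta\le C$ and choose*
$$p=\max\{1/\bar\beta,\ 2\bar\alpha\}.\tag{4}$$
*Then, with probability at least $1-\delta$,*
$$J^*-J(\hat\pi)\le4\gamma^KQ_{\max}+\frac{c\,Q_{\max}C^{1/(p\bar\beta)}}{1-\gamma}\Big[\zeta_p+\eta_p+(\alpha W)^{1/p}\Big(\frac\ell N\Big)^{\min\{\bar\alpha\bar\beta,\,1/2\}}\Big].$$

The same samples serve all iterations, so $K$ can be made arbitrarily large at no statistical cost.

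## 5. Lower Bounds

We now show that no term in the brackets of Corollary 1 can be improved. The proofs are in Appendix B. In the next theorem, an algorithm may be randomized and may return any history-dependent policy. Besides the samples, it knows $\mu$, $\rho$, $\mathcal H$, the target reward, and the functions $\tilde w_R,\tilde w_P$.

**Theorem 4.** *Let $\alpha\in(1,\infty)$, $\beta\in(1,\infty]$, and let $p$ be as in (4). Let $W\ge2$, $C\ge24$, $\gamma\in[1/2,1)$, $\zeta,\eta\ge0$, and let $d\ge3$ and $N\ge1$ be integers. For every algorithm, there is a transfer problem with finitely many states, two actions, and*
$$W_\alpha\le W,\quad C_\beta\le C,\quad \dim(\mathcal H)\le d,\quad \zeta_p\le\zeta,\quad \eta_p\le\eta,$$
*on which, with probability at least $1/6$, the returned policy $\hat\pi$ satisfies*
$$J^*-J(\hat\pi)\ge c\,Q_{\max}\min\Big\{1,\ \frac{C^{1/(p\bar\beta)}}{1-\gamma}\Big[\zeta+\eta+W^{1/p}\Big(\frac dN\Big)^{\min\{\bar\alpha\bar\beta,\,1/2\}}\Big]\Big\}.$$

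The loss never exceeds $2Q_{\max}$, and $\ell\le3d$ when $\delta=1/10$. Hence, Corollary 1 and Theorem 4 determine the minimax loss at confidence $9/10$ up to a factor $c\,\alpha^{1/p}\le c\sqrt{e\alpha}$, uniformly in all other parameters. In particular, the rate $N^{-1/2}$ is attainable if and only if $\bar\alpha\bar\beta\ge1/2$. For finite $\beta$, this condition reads
$$(\alpha-2)(\beta-2)\ge2.$$

The next result shows that a better analysis of IWFQI could not have reached these rates.

**Theorem 5.** *Let $\alpha\in(1,\infty)$. For all sufficiently large $N$, there is a problem with four states, $\gamma=1/2$, $r_{\max}=1$, exact weights, $W_\alpha\le2$, $C_\infty\le8$, $|\mathcal H|=3$ and $L^*\mathcal H\subseteq\mathcal H$ on which the following holds. With probability at least $1/2$, the policy of IWFQI has loss $N^{-\bar\alpha/2}/12$ after any number $K\ge1$ of iterations. The same is true if the weights are clipped at any level of at least $1$, or if they multiply the reward and the next-state value instead of the loss.*

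Since $C_\beta\le C_\infty$, and $\bar\alpha/2<\min\{\bar\alpha\bar\beta,1/2\}$ for $\beta>2$, these least-squares methods are polynomially suboptimal for every finite $\alpha$ and every $\beta>2$.

## 6. Related Work

Chai et al. (2025) transfer samples by multiplying the next-state value by a transition ratio and then running least squares. Chen et al. (2026) carry this idea to online RL. Our targets $Y_i(Q)$ have the same form, with clipping and reward weights added, and Theorem 5 shows that a least-squares step on such targets is suboptimal under moment conditions. These papers, like Luo et al. (2026), also exploit target samples and structural similarity between tasks, which we do not consider. Wu et al. (2026) give upper and lower bounds for tabular problems with shifted dynamics. We are not aware of an earlier minimax characterization for transfer with unbounded transition weights.

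Without transfer, Xie & Jiang (2020) replace the squared loss by average Bellman errors against test functions. Both their method and the non-stationary policies of Scherrer & Lesner (2012) propagate errors linearly in the horizon. Horizon dependence is studied further in arXiv:2612.22753. We claim no novelty for Theorem 1. Our lower bound uses a hidden set of reachable states, a device found in Foster et al. (2022), within an Assouad-type argument.

In supervised learning, the bounds of Cortes et al. (2010), on which (1) rests, were sharpened by Cortes et al. (2019). For this reason, we do not claim as new the exponent $1/4$ in the upper bound for $p=\alpha=2$. Ma et al. (2023) and Liu et al. (2026) treat unbounded weights for kernel regression under covariate shift. There the weights depend on the input alone, while ours depend on the outcome. Han & Wellner (2019) showed how heavy-tailed noise slows down least squares.

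Estimation by pairwise tests has a long history, including Yatracos (1985) and Devroye & Lugosi (2001). Baraud (2021) developed tests for $\ell_p$-losses in density estimation, and Lugosi & Mendelson (2020) used tournaments for the squared loss under heavy tails. Clipping weights was studied by Ionides (2008), and clipping at an order statistic by Lugosi & Mendelson (2021). Our contributions are the logarithm-free analysis down to the critical norm $p=2\bar\alpha$, the resulting rates for transfer, and the lower bounds.

## 7. Conclusions

We determined the minimax loss of importance weighted transfer under moment conditions on the weights and on the coverage. A tournament attains it, and weighted least squares in general does not. Our results are statistical. An iteration takes $O(N|\mathcal H|^2)$ operations for a finite space, and we do not provide an efficient solver for general spaces when $p\ne2$. The analysis also assumes that the weights are estimated on separate data. Removing these two limitations is a natural next step.

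## A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

For every policy $\pi$ and every $t<K$,
$$\mathbb E^\pi[r_t+\gamma V_{Q_{K-t-1}}(s_{t+1})]=\int(Q_{K-t}+\epsilon_{K-t-1})\,\mathrm d\nu_t^\pi\le\mathbb E^\pi[V_{Q_{K-t}}(s_t)]+\int\epsilon_{K-t-1}\,\mathrm d\nu^\pi_t,$$
with equality for $\pi=\hat\pi$. Multiplying by $\gamma^t$ and summing gives
$$\mathbb E^\pi\Big[\sum_{t<K}\gamma^tr_t+\gamma^KV_{Q_0}(s_K)\Big]\le\int V_{Q_K}\,\mathrm d\rho+\sum_{t<K}\gamma^t\int\epsilon_{K-t-1}\,\mathrm d\nu_t^\pi ,$$
again with equality for $\hat\pi$. The left side is within $2\gamma^KQ_{\max}$ of $J(\pi)$. Therefore,
$$J^*-J(\hat\pi)\le4\gamma^KQ_{\max}+2\sum_{t<K}\gamma^t\sup_\pi\int|\epsilon_{K-t-1}|\,\mathrm d\nu^\pi_t .$$
Let $p'$ be conjugate to $p$ and let $\theta=1/(p\bar\beta)\le1$, so that $1/p'=(1-\theta)+\theta/\beta$. By interpolation, every probability density $g$ satisfies $\|g\|_{p',\mu}\le\|g\|_{\beta,\mu}^\theta$. The claim follows from Hölder's inequality in each integral and Jensen's inequality in the sum over $t$. ∎

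### A.2 Proof of Theorem 2

We use four standard facts. For a class $\mathcal F$, let $Z(\mathcal F)=\sup_{f}|(\widehat{\mathbb E}-\mathbb E)f|$. Let $\mathrm{Rad}(\mathcal F)$ be the expectation of $\sup_f|N^{-1}\sum_i\varsigma_if(z_i)|$ over independent uniform signs $\varsigma_i$, given the samples $z_i$.

- **(F1)** If $\chi(z,\cdot)$ is non-decreasing for each $z$, then $\{z\mapsto\chi(z,f(z)):f\in\mathcal F\}$ has pseudo-dimension at most $\mathrm{Pdim}(\mathcal F)$. Indeed, on the finitely many functions that witness a shattering, a threshold on $\chi(z,f(z))$ is equivalent to a threshold on $f(z)$.
- **(F2)** (Haussler, 1995.) A $[-1,1]$-valued class of pseudo-dimension at most $d$ has an $\varepsilon$-cover by at most $(c/\varepsilon)^{2d}$ of its members. This holds in the $\ell_2$-norm of any probability measure, for all $\varepsilon\in(0,1]$.
- **(F3)** (Symmetrization and Dudley's bound; van der Vaart & Wellner, 1996.) We have $\mathbb EZ(\mathcal F)\le2\,\mathbb E\,\mathrm{Rad}(\mathcal F)$. If $\widehat{\mathbb E}f^2\le B^2$ on $\mathcal F$, then $\mathrm{Rad}(\mathcal F)\le cN^{-1/2}\int_0^B\sqrt{\log(2\mathcal N(\varepsilon))}\,\mathrm d\varepsilon$, where $\mathcal N$ is the empirical $\ell_2$ covering number.
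- **(F4)** (Talagrand's inequality; Bousquet, 2002.) If $|f|\le B$ and $\mathbb Ef^2\le\Sigma$ on $\mathcal F$, then $Z(\mathcal F)\le c\,(\mathbb EZ(\mathcal F)+\sqrt{\Sigma y/N}+By/N)$ with probability at least $1-e^{-y}$.

For $\alpha>2$, let $q=2(\alpha-1)/(\alpha-2)>2$. This is the exponent conjugate to $2\bar\alpha$, and
$$\frac1{q-2}=\frac{\alpha-2}2,\qquad\frac{2q-2}{q-2}=\alpha,\qquad\bar\alpha\Big(1-\frac1q\Big)=\frac12 .$$
Writing $\omega^2\phi^2=(\omega|\phi|^q)^{2/q}\omega^{2-2/q}$, Hölder's inequality gives, under any probability measure,
$$\mathbb E[\omega^2\phi^2]\le\big(\mathbb E[\omega|\phi|^q]\big)^{2/q}\big(\mathbb E\omega^\alpha\big)^{(2-2/q)/\alpha}.\tag{5}$$

**Lemma 1.** *Let $\alpha>2$ and $\omega\ge0$. Let $\Phi$ be a bounded real-valued class and $\mathcal G$ a $[-1,1]$-valued class, both of pseudo-dimension at most $d$. Put $\widehat W=(\widehat{\mathbb E}\omega^\alpha)^{1/\alpha}$ and $\widehat S=\sup_{\phi\in\Phi}\widehat{\mathbb E}[\omega|\phi|^q]$. Then*
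$$\mathrm{Rad}(\{\omega\phi v:\phi\in\Phi,\ v\in\mathcal G\})\le c\sqrt{\alpha d/N}\ \widehat W^{1-1/q}\,\widehat S^{1/q}.$$

*Proof.* The left side is zero if $\widehat W\widehat S=0$. Otherwise, both sides are homogeneous of degree one in $\omega$ and in $\Phi$, so we may assume $\widehat W=\widehat S=1$. By (5), every function in the class has empirical norm at most $1$.

Fix $\varepsilon\in(0,1]$ and set $G=(\omega/\varepsilon^2)^{(\alpha-2)/2}$. Let $\phi_\varepsilon$ be $\phi/G$ clipped to $[-1,1]$, with $\phi_\varepsilon=0$ where $\omega=0$. Where $|\phi|>G$, we have $\omega\le\varepsilon^2|\phi|^{q-2}$. Hence
$$\widehat{\mathbb E}\big[(\omega\phi v-\omega G\phi_\varepsilon v)^2\big]\le\widehat{\mathbb E}\big[\omega^2\phi^2\mathbf 1\{|\phi|>G\}\big]\le\varepsilon^2\,\widehat{\mathbb E}[\omega|\phi|^q]\le\varepsilon^2 .$$
The function $\omega G$ has empirical norm $\varepsilon^{2-\alpha}$. By (F1) and (F2), cover $\{\phi_\varepsilon\}$ and $\mathcal G$ at radius $\varepsilon^{\alpha-1}$ under the probability measure on the samples that is proportional to $(\omega G)^2$. The products of the two covers, multiplied by $\omega G$, cover $\{\omega G\phi_\varepsilon v\}$ at empirical radius $2\varepsilon$. Thus, the original class satisfies
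$$\mathcal N(3\varepsilon)\le(c\,\varepsilon^{1-\alpha})^{4d}.$$
Its entropy integral over $(0,1]$ is at most $c\sqrt{\alpha d}$, and (F3) concludes the proof. ∎

*Proof of Theorem 2 for $\alpha\le2$.* Let $\mathcal F=\{\omega\psi_p(u)v\}$. Apply (F1) and (F2) under the measure on the samples that is proportional to $\omega^2$. Then (F3) gives $\mathrm{Rad}(\mathcal F)\le c(d\,\widehat{\mathbb E}\omega^2/N)^{1/2}$. Moreover,
$$\frac\ell N\,\mathbb E\omega^2\le\frac\ell NW^\alpha\tau^{2-\alpha}\le e^2\xi^2 .$$
Hence $\mathbb EZ(\mathcal F)\le c\xi$. By (2) and (F4) with $y=\ell$, we have $Z(\mathcal F)\le c\xi$ with probability at least $1-e^{-\ell}$.

*Proof of Theorem 2 for $\alpha>2$.* Since $p\ge2\bar\alpha$, we have $(p-1)q\ge p$, and so $|\psi_p(u)|^q\le|u|^p$. For $t\ge\alpha\xi$, define
$$\Phi_t=\{\psi_p(u):u\in\mathcal U,\ \mathbb E[\omega|u|^p]\le t\},\qquad Z_t(\mathcal G')=Z(\{\omega\phi v:\phi\in\Phi_t,\ v\in\mathcal G'\}).$$
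Values of $t$ with empty $\Phi_t$ can be ignored. Every $\phi\in\Phi_t$ has $\mathbb E[\omega|\phi|^q]\le t$. Let $\widehat S$ be as in Lemma 1 for $\Phi_t$, and put $S=\max\{t,\mathbb E\widehat S\}<\infty$.

Let $\mathcal G'$ be any $[-1,1]$-valued class of pseudo-dimension at most $d$. Symmetrization, Lemma 1, Hölder's inequality and $\mathbb E\widehat W\le W$ give
$$\mathbb EZ_t(\mathcal G')\le c\sqrt{\alpha\ell/N}\,W^{1-1/q}S^{1/q}=c\sqrt\alpha\,\xi^{1-1/q}S^{1/q}\le c\sqrt{\alpha\xi S}.\tag{6}$$
The last step uses $S\ge\xi$ and $q\ge2$.

First take $\mathcal G'=\{\psi_q(\phi):\phi\in\Phi_t\}$, which is allowed by (F1). Since $\phi\,\psi_q(\phi)=|\phi|^q$, we have $\widehat S\le t+Z_t(\mathcal G')$. Then (6) and $\alpha\xi\le t$ give $S\le t+c\sqrt{tS}$, which implies $S\le ct$. Now taking $\mathcal G'=\mathcal G$ in (6) yields
$$\mathbb EZ_t(\mathcal G)\le c\sqrt{\alpha\xi t}.$$
By (5), every $\phi\in\Phi_t$ also satisfies $(\ell/N)\,\mathbb E[\omega^2\phi^2]\le t^{2/q}\xi^{2-2/q}\le t\xi$.

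For each integer $j\ge0$, apply (F4) with $t_j=2^j\alpha\xi$ and $y=(j+1)\ell$. Outside an event of probability $\sum_je^{-(j+1)\ell}\le2e^{-\ell}$, we obtain, for all $j$,
$$Z_{t_j}(\mathcal G)\le c(j+1)2^{j/2}\alpha\xi\le t_j/8+c\,\alpha\xi .$$
Given $u$, choose the least $j$ with $\mathbb E[\omega|u|^p]\le t_j$. Then $t_j\le2\,\mathbb E[\omega|u|^p]+\alpha\xi$, which proves the claim. ∎

### A.3 Proof of Theorem 3

Rescale so that $Q_{\max}=1$ and $|r|\le1-\gamma$. We write $\|\cdot\|$ for $\|\cdot\|_{p,\mu}$. The last term of (3) is then $c(\alpha\xi)^{1/p}$.

**Clipping.** Let $\omega_j=\min\{\tilde w_j,\tau\}$ for $j\in\{R,P\}$. By Markov's inequality, $\mathbb P(\tilde w_j>\tau)\le\ell/(e^2N)$. The probability that at least $\ell$ of the $N$ weights exceed $\tau$ is therefore at most $\binom N\ell(\ell/(e^2N))^\ell\le e^{-\ell}$.

Outside this event, the clipping level is at most $\tau$. Then $\bar w_{j,i}$ and $\omega_{j,i}$ differ on fewer than $\ell$ samples, each time by at most $\tau$. Thus,
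$$\widehat{\mathbb E}|\bar w_j-\omega_j|\le e^2\xi,\qquad\text{and also}\qquad\mathbb E|\tilde w_j-\omega_j|\le W^\alpha\tau^{1-\alpha}\le\xi.\tag{7}$$

**Concentration of the comparisons.** Let $\mathcal U=(\mathcal H-\mathcal H)/2$. Apply Theorem 2 three times, with
$$(\omega,\mathcal G)=(\omega_R,\{r/(1-\gamma)\}),\qquad(\omega_P,\mathcal V),\qquad(1,\mathcal H).$$
The last application is valid because $1\le W\le\tau$ and, by (F1), $\mathrm{Pdim}(\mathcal H)\le\mathrm{Pdim}(\mathcal H-\mathcal H)$. These three events and (7) hold together with probability at least $1-8e^{-\ell}\ge1-\delta$. We work on their intersection.

Define $\tilde LQ(x)=\mathbb E[\tilde w_Rr+\gamma\tilde w_PV_Q(s')\,|\,x]$ and $b=(1-\gamma)b_R+\gamma b_P$. By the definition of the ideal weights,
$$|\tilde LQ-L^*Q|\le b,\qquad\mathbb E[(1-\gamma)\omega_R+\gamma\omega_P\,|\,x]\le1+b,\qquad\|b\|\le\eta_p.\tag{8}$$
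Take any $Q,f,h\in\mathcal H$ and let $u=(h-f)/2$, so that $(f+h)/2=f+u$. In $T_Q(f,h)$, replace first $\bar w_j$ by $\omega_j$, then $\widehat{\mathbb E}$ by $\mathbb E$, and finally $\omega_j$ by $\tilde w_j$. Using (7), Theorem 2 and (8), we obtain
$$\Big|T_Q(f,h)-\mathbb E\big[\psi_p(u)(\tilde LQ-f-u)\big]\Big|\le\tfrac14\,\mathbb E[(2+b)|u|^p]+c\,\alpha\xi.\tag{9}$$
Let $E_f=\|L^*Q-f\|+2\eta_p$. Since $\psi_p(u)u=|u|^p\le|\psi_p(u)|$, Hölder's inequality and (8) give
$$T_Q(f,h)\le E_f\|u\|^{p-1}-\tfrac12\|u\|^p+c\,\alpha\xi.\tag{10}$$

**The selected hypothesis.** Take $Q=Q_k$ and any $f\in\mathcal H$. The first two terms on the right of (10) have a non-positive sum when $\|u\|\ge2E_f$. Hence
$$\sup_hT_Q(f,h)\le E_f(2E_f)^{p-1}+c\,\alpha\xi.$$
Let $D=\|Q_{k+1}-f\|/2$. By (10), antisymmetry, the definition of $Q_{k+1}$, and $1/N\le\xi$,
$$\tfrac12D^p-E_fD^{p-1}-c\,\alpha\xi\le T_Q(Q_{k+1},f)\le E_f(2E_f)^{p-1}+c\,\alpha\xi .$$
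If $D\ge8E_f$, both $E_fD^{p-1}$ and $E_f(2E_f)^{p-1}$ are at most $D^p/8$, so $D^p\le c\,\alpha\xi$. In all cases, $D\le8E_f+c(\alpha\xi)^{1/p}$. Since $\|\epsilon_k\|\le\|L^*Q_k-f\|+2D$, taking the infimum over $f$ proves (3).

**The case $p=\alpha=2$.** Here
$$4T_Q(f,h)=\widehat{\mathbb E}(Y(Q)-f)^2-\widehat{\mathbb E}(Y(Q)-h)^2,$$
so $T_{Q_k}(Q_{k+1},f)\le1/N$ for every $f$. The first term on the right of (9) can be omitted, and the expectation on its left equals $(\|\tilde LQ-f\|^2-\|\tilde LQ-h\|^2)/4$. Therefore,
$$\|\tilde LQ_k-Q_{k+1}\|^2\le\|\tilde LQ_k-f\|^2+c\xi.$$
Taking square roots and using (8) twice gives $\|\epsilon_k\|\le\|L^*Q_k-f\|+2\eta_2+c\sqrt\xi$.

**Independent $Q_k$.** Condition on $Q_k$ and fix an $f\in\mathcal H$ whose distance to $L^*Q_k$ is within $\xi^{1/p}$ of the infimum. The arguments above need (9) only for this pair $(Q_k,f)$. We may thus use $\mathcal U=(\mathcal H-f)/2$ and replace $\mathcal V$ by $\{V_{Q_k}\}$. All classes then have pseudo-dimension at most $\mathrm{Pdim}(\mathcal H)$. ∎

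## B. Proofs of the Lower Bounds

### B.1 A family of hard problems

The family has integer parameters $n,\Lambda$ and real parameters $m\in(0,1/2]$, $\Delta\in(0,1/4]$ and $\lambda\in(0,1]$. We set
$$\vartheta=\min\{1,\ Cm^{\bar\beta}/8\}.$$
Its members are indexed by signs $\sigma\in\{\pm1\}^n$ and bits $B\in\{0,1\}^\Lambda$, both hidden from the learner.

**Target task.** The actions are $\pm1$. The states are:

- three absorbing states $g_+,g_-,\bot$, with rewards $r_{\max},-r_{\max},0$;
- two hubs $o_1,o_2$;
- $n$ *mirror* states, indexed by $i\in[n]$;
- the *decision* states $(i,j,z)\in[n]\times[\Lambda]\times\{0,1\}$.

All other rewards are zero, and the initial state is $o_1$. A decision state is *real* if $z=B_j$, and a *decoy* otherwise.

Each hub returns to itself with probability $1-\vartheta$. Otherwise, $o_1$ moves to a uniform real state and $o_2$ moves to a uniform mirror state. With $y=a\sigma_i\Delta$, the remaining transition probabilities are:

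| from | to $o_1$ | to $o_2$ | to $g_\pm$ |
|---|---|---|---|
| real | $1-2\Delta$ | $0$ | $\Delta\pm y/2$ |
| decoy | $0$ | $1/2-\Delta$ | $1/4+\Delta/2\pm y/2$ |
| mirror | $0$ | $1-2\Delta$ | $\Delta\pm y$ |

The decoys add noise to the data. The mirror states make real states and decoys have the same Bellman backups.

**Sampling distribution.** The distribution $\mu$ spreads mass $m$ uniformly over the state-action pairs at decision states. It spreads mass $1-m$ uniformly over the six pairs at $o_1,g_+,g_-$.

A target trajectory visits only these three states and the real states. At any time, each real state has probability at most $\vartheta/(n\Lambda)$. Thus, $\mathrm d\nu_t^\pi/\mathrm d\mu$ is at most $4\vartheta/m$ at decision states and at most $12$ elsewhere. It follows that
$$C_\beta\le12+4\vartheta m^{-\bar\beta}\le C.$$

**Hypothesis space.** Let $\mathcal H_n$ consist of the functions $f_\theta$ with $2n+1$ parameters $\theta_0,\theta_{i,a}\in[-Q_{\max}/2,Q_{\max}/2]$ and the following values:

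| $g_\pm$ | $\bot$ | $o_1$ | $o_2$ | decision state $(i,j,z)$, action $a$ | mirror state $i$, action $a$ |
|---|---|---|---|---|---|
| $\pm Q_{\max}$ | $0$ | $\theta_0$ | $2\theta_0$ | $\theta_{i,a}$ | $2\theta_{i,a}$ |

The transition probabilities give $L^*f_\theta=f_{\theta'}$, where
$$\theta_0'=\gamma\Big((1-\vartheta)\theta_0+\frac\vartheta n\sum_i\max_a\theta_{i,a}\Big),\qquad\theta'_{i,a}=\gamma\big((1-2\Delta)\theta_0+a\sigma_i\Delta Q_{\max}\big).$$
These parameters stay in the allowed interval, so $L^*\mathcal H_n\subseteq\mathcal H_n$. Differences of hypotheses lie in a linear space of dimension $2n+1$, and $\mathcal V$ lies in an affine space of dimension $n+1$. Hence $\dim(\mathcal H_n)\le2n+1$.

**Source task.** The source equals the target except for the transitions at decision states, and $\tilde w_R=w_R=1$. We use two versions.

- **Erasure source.** At decision states, $\mathcal P_S=\lambda\mathcal P_T+(1-\lambda)\delta_\bot$. The weights are exact: $\tilde w_P=w_P=\lambda^{-1}\mathbf 1\{s'\ne\bot\}$ there, and $1$ elsewhere.
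- **Neutral source.** At decision states, $\mathcal P_S$ is given by the transition table with $y=0$. We take $\tilde w_P\equiv1$. Then $b_P=\Delta$ at decision states and $b_P=0$ elsewhere, so $\eta_p\le\Delta m^{1/p}$.

Apart from the samples, nothing given to the learner depends on $(\sigma,B)$.

**Lemma 2.** *Consider the neutral source, or the erasure source with $Nm\lambda\Delta^2\le n/512$. If $\Lambda$ is large enough, then for every algorithm there is a pair $(\sigma,B)$ for which, with probability at least $1/6$,*
$$J^*-J(\hat\pi)\ge\frac{Q_{\max}}{32}\min\Big\{1,\frac{\vartheta\Delta}{1-\gamma}\Big\}.$$

*Proof.* **Returns.** Let $\kappa$ be the time of the last decision state before absorption, $I$ its first coordinate, and $A$ the action taken there. The law of the path $(s_0,\dots,s_\kappa)$ depends neither on $\sigma$ nor on the policy. Given the path and the actions, the absorbing state is $g_\pm$ with probability $1/2\pm A\sigma_I/4$. With $X=\mathbb E\gamma^{\kappa+1}$, it follows that
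$$J(\pi)=\tfrac12Q_{\max}\,\mathbb E[\gamma^{\kappa+1}A\sigma_I],\qquad|J(\pi)|\le J^*=\tfrac12Q_{\max}X .$$
Conditioning on the first steps gives $X=\gamma(1-\vartheta)X+\gamma^2\vartheta\,(2\Delta+(1-2\Delta)X)$. Since $\gamma\ge1/2$,
$$X=\frac{2\gamma^2\vartheta\Delta}{(1-\gamma)(1+\gamma\vartheta)+2\gamma^2\vartheta\Delta}\ge\frac18\min\Big\{1,\frac{\vartheta\Delta}{1-\gamma}\Big\}.\tag{11}$$

**Removing the hidden bits.** Draw $\sigma$ and $B$ uniformly and independently, and then generate the dataset and one target path. Each appearance of a decision state, in a sample or on the path, draws a fresh uniform label $j$ and uses only the bit $B_j$. There are at most $N+N'$ appearances, where the number $N'$ on the path is geometric with mean $1/(2\Delta)$.

Consider the modified experiment in which each appearance uses a new independent fair bit. The two experiments can be coupled so that they agree unless two appearances have the same label. This has probability at most $\mathbb E(N+N')^2/\Lambda$. We choose $\Lambda$ so that this is at most $X/16$.

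**Information in the samples.** In the modified experiment, the path is independent of $\sigma$ and the dataset. Given $\sigma$, the samples are i.i.d., and a sampled decision state behaves as real or as a decoy according to an unobserved fair coin.

For the neutral source, the law of the dataset does not depend on $\sigma$. For the erasure source, a sample starts at a decision state with first coordinate $i$ and is not erased with probability $m\lambda/n$. It then moves to $g_\pm$ with probability
$$\tfrac18+\tfrac34\Delta\pm\tfrac12a\sigma_i\Delta\ge\tfrac18 .$$
Flipping $\sigma_i$ changes these two probabilities by $\Delta$ and changes nothing else. Bounding the Kullback–Leibler divergence of one sample by its $\chi^2$-divergence, the two dataset laws have divergence at most $16Nm\lambda\Delta^2/n\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

**Conclusion.** Given the path, $A$ is a randomized function of the dataset. In the modified experiment, we therefore have $\mathbb E[A\sigma_I\,|\,\text{path}]\le1/8$. In the original experiment,
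$$\mathbb E[\gamma^{\kappa+1}A\sigma_I]\le X/8+2\cdot X/16=X/4,$$
that is, $\mathbb EJ(\hat\pi)\le J^*/4$. Markov's inequality for $J(\hat\pi)+J^*\ge0$ gives $\mathbb P(J(\hat\pi)>J^*/2)\le5/6$. The same bound must hold for some fixed $(\sigma,B)$, and (11) completes the proof. ∎

### B.2 Proof of Theorem 4

Let $\Gamma=C^{1/(p\bar\beta)}$ and $\xi_0=W(d/N)^{\bar\alpha}$. The last term in the brackets of the theorem equals $\xi_0^{1/p}$.

For each positive $E\in\{\zeta,\eta,\xi_0^{1/p}\}$, we give an admissible family that satisfies the hypothesis of Lemma 2 and has $\vartheta\Delta\ge c\min\{1,\Gamma E\}$. The lemma then gives a loss of at least $cQ_{\max}\min\{1,\Gamma E/(1-\gamma)\}$. Choosing the largest $E$ proves the theorem.

Let $m_0=C^{-1/\bar\beta}\le1/24$. For $m=m_0$, we have $\vartheta=1/8$ and $m^{-1/p}=\Gamma$.

**Weight error.** Use the neutral source with $n=1$, $\mathcal H=\mathcal H_1$, $m=m_0$ and $\Delta=\min\{1/4,\Gamma\eta\}$. Then $\eta_p\le\eta$, $\zeta_p=0$ and $W_\alpha=1$.

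**Approximation error.** Use the erasure source with $\lambda=1$, $n=512N$, $m=m_0$ and $\Delta=\min\{1/4,\Gamma\zeta\}$. Let $\mathcal H$ contain only the function $f_0$ with $\theta=0$. On the support of $\mu$, $|L^*f_0-f_0|$ equals $\gamma\Delta Q_{\max}$ at decision states and vanishes elsewhere. Hence $\zeta_p\le\Delta m^{1/p}\le\zeta$, while $\eta_p=0$ and $W_\alpha=1$.

**Estimation error.** Use the erasure source with $n=\lfloor(d-1)/2\rfloor\ge d/4$ and $\mathcal H=\mathcal H_n$, so that $\zeta_p=\eta_p=0$. For a value of $m$ chosen below, define $\lambda$ and $\Delta$ by
$$m\lambda=\Big(\frac{2m}W\Big)^{1/\bar\alpha},\qquad\Delta=\frac1{46}\min\Big\{1,\Big(\frac{\xi_0}{2m}\Big)^{1/(2\bar\alpha)}\Big\}.$$
Since $W\ge2$, we have $\lambda\le1$ and
$$\mathbb Ew_P^\alpha\le1+m\lambda^{1-\alpha}=1+(W/2)^\alpha\le W^\alpha .$$
Furthermore, $d/(Nm\lambda)=(\xi_0/(2m))^{1/\bar\alpha}$, so that $Nm\lambda\Delta^2\le d/46^2\le n/512$. It remains to choose $m$.

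- If $p=2\bar\alpha$, take $m=m_0$. Then $\vartheta=1/8$ and, since $p\ge1$, $\Delta\ge\min\{1,\Gamma\xi_0^{1/p}\}/92$.
- If $p=1/\bar\beta$, take $m=\min\{1,\xi_0\}/2$. Then $\Gamma=C$, $\Delta=1/46$ and $\vartheta\ge\min\{1,\Gamma\xi_0^{1/p}\}/16$.

In both cases, $\vartheta\Delta\ge c\min\{1,\Gamma\xi_0^{1/p}\}$. ∎

### B.3 Proof of Theorem 5

Let $m=N^{-\bar\alpha}$, $\lambda=N^{-1/\alpha}/4$ and $\Delta=\sqrt m/12$, with $N$ so large that $m\le1/4$.

**The problem.** The states are $s_0,s_1,g,\bot$, the actions are $\pm1$, and the initial state is $s_0$. In both tasks, the reward is $1$ at $g$ and $0$ elsewhere. Every transition leads to $\bot$, with two exceptions:

- From $s_0$, action $a$ leads to $g$ with probability $1/2+a\Delta$ in both tasks.
- From $s_1$, either action leads to $g$ with probability $1/2$ in the target and $\lambda$ in the source.

The distribution $\mu$ has uniform actions and gives masses $1/4,\ m,\ 1/4,\ 1/2-m$ to $s_0,s_1,g,\bot$. Since $s_1$ is unreachable, $C_\infty\le8$. The transition $s_1\to g$ has weight $1/(2\lambda)$, and all other weights lie in $[1/2,1]$. Thus,
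$$\mathbb Ew_P^\alpha\le1+m\lambda(2\lambda)^{-\alpha}=1+2^{\alpha-2}\le2^\alpha.$$

We have $Q^*(s_0,a)=1/4+a\Delta/2$, $Q^*(s_1,\cdot)=1/4$, $Q^*(g,\cdot)=1$ and $Q^*(\bot,\cdot)=0$. Let $f$ agree with $Q^*$ at $g$ and $\bot$, with
$$f(s_0,a)=1/4-a\Delta/2,\qquad f(s_1,\cdot)=0.$$
Take $\mathcal H=\{R,Q^*,f\}$. The three functions agree at $g$ and $\bot$, so $L^*$ maps each of them to $Q^*$.

**The iterates.** With probability tending to one, $s_0$ is sampled, and then $\widehat R=R$. In that case, the regression targets are $Y=R(x)+\frac12\mathbf 1\{s'=g\}$ at every iteration.

With probability at least $1-Nm\lambda=3/4$, the transition $s_1\to g$ is never observed. Since $Nm\to\infty$, at least $Nm/2$ samples start at $s_1$ with probability tending to one.

On these events, consider the weighted squared loss of $f$ minus that of $Q^*$, divided by $N$. The samples at $s_1$ have $Y=0$ and contribute at most
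$$-\frac m2\cdot\frac12\cdot\frac1{16}=-\frac m{64}.$$
A sample at $s_0$ contributes $[\Delta^2+2a\Delta(Y-Q^*(s_0,a))]/N$, and the second summand is centered. By Chebyshev's inequality, these samples contribute at most
$$\Delta^2+O_{\mathbb P}(\Delta/\sqrt N)=m/144+o_{\mathbb P}(m).$$
The other samples contribute zero. Outside a further event of vanishing probability, $f$ thus has a smaller loss than $Q^*$. The functions $R$ and $f$ differ only at $s_0$, and the normalized loss of $R$ exceeds that of $f$ by $1/64+o_{\mathbb P}(1)$.

Consequently, with probability at least $3/4-o(1)$, we have $Q_k=f$ for all $k\ge1$. The greedy policy plays $a=-1$ at $s_0$ and loses $\Delta=N^{-\bar\alpha/2}/12$.

**The variants.** On the same event, all observed weights are at most $1$, so clipping has no effect. If the weights multiply the reward and the next-state value, the targets are unchanged and the samples at $s_1$ receive weight $1$ in the loss. This only increases the advantage of $f$ over $Q^*$. ∎
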